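# Optimal Stabilization Exponent for Isotropic Spanning Trees in Poisson Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dependency graphs built by a local rule on a marked Poisson process in $\mathbb R^d$, $d\ge2$, are considered. If the rule commutes with translations and rotations and produces an acyclic graph with no finite component, its radius of stabilization $R$ is shown to satisfy $\mathbb P(R>r)\ge cr^{-d}$ for large $r$. Hence no isotropic spanning tree stabilizes exponentially, or even has $\mathbb E R^d<\infty$. The exponent is attained in every dimension by a spanning tree that uses the marks. The bound persists when acyclicity is relaxed to chordality, to bounded treewidth or, for $d\ge3$, to the exclusion of a minor. When the symmetry is a closed subgroup of $O(d)$, acyclic graphs with no finite component and a lighter tail exist exactly when the group has a finite orbit on the unit sphere. The proof runs the rule on a torus and rolls up the resulting periodic pattern.**

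***Index Terms*—Markov random field, stabilization, random spanning tree, treewidth, isometric embedding, error exponent.**

## I. Introduction

Two properties make a Markov random field (MRF) on randomly placed sensors tractable. When its dependency graph is *acyclic*, the likelihood factors into node and edge marginals. When the graph is *stabilizing*, the neighbors of a sensor are determined within a random radius $R$, and limit theorems for graph functionals apply. Anandkumar, Tong and Willsky [1] combined these properties to compute detection error exponents.

Each familiar graph with both properties has a drawback. The nearest-neighbor graph breaks into finite components, so the field is a collection of independent clusters. The minimum spanning tree is connected, but its edges are decided by near-critical percolation clusters. The directed spanning forest is connected in the plane and has a light-tailed $R$, but it singles out a direction in space.

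In this paper, we ask whether a dependency graph can be connected, acyclic, isotropic and rapidly stabilizing at once. We prove that it cannot, and we find the best possible tail exponent for $R$.

### A. Related Work and Contributions

The law of large numbers of Penrose and Yukich [2], used in [1], needs $R$ to be finite but imposes no tail condition on it. Quantitative limit theorems usually do impose one, and the minimum spanning tree has required separate methods [3].

Finiteness of nearest-neighbor components is proved in [4]. Trees that follow a fixed direction are constructed and analyzed in [5]–[7]. Holroyd and Peres [8] obtained isometry-equivariant spanning trees of the Poisson process in all dimensions, and Timár [9] obtained every lattice $\mathbb Z^k$ as an equivariant graph. Aldous [10] bounded route lengths in invariant planar trees from below. We know of no earlier bound on the radius of stabilization that covers all isotropic trees.

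The closest result in spirit is that of Holroyd, Schramm and Wilson [11]: a 3-coloring of $\mathbb Z^2$ that is a finitary factor of i.i.d. labels has a coding radius with infinite second moment. That obstruction needs only translation symmetry. For trees, the directed examples show that rotations must enter the argument.

We prove the following for rules on a marked Poisson process in $\mathbb R^d$, $d\ge2$.

1. An isotropic forest without finite components has $\mathbb P(R>r)\ge cr^{-d}$ for large $r$. The same holds for every closed symmetry group with no finite orbit on the sphere (Theorem 1).
2. An isotropic graph with a lighter tail either has finite components or contains arbitrarily large $d$-dimensional grids as minors (Theorem 2). The bound therefore extends to decomposable and bounded-treewidth models.
3. The exponent and the condition on the group are sharp (Theorem 3).

Running a local rule on a torus is a familiar device in the study of finitary factors and distributed algorithms; see [12]. Our main step is to bend the resulting periodic pattern until it closes up, and to show that the bent pattern occurs in the Poisson process. The bending uses the Nash–Kuiper theorem [13], [14] and the averaging idea of convex integration [15]. No continuity, monotonicity or planarity is required of the rule.

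## II. System Model

### A. Sensor locations

Fix $d\ge2$ and $\lambda>0$. A *sensor* consists of a location in $\mathbb R^d$ and a mark in $[0,1]$. Marks supply private randomness, which a rule may ignore. Distances refer to locations, $B(p,r)$ is an open ball, and $\omega_d$ is the volume of the unit ball. A *configuration* is a locally finite set of sensors with distinct locations.

Let $\mathcal P$ be the Poisson process of density $\lambda$ with i.i.d. uniform marks. Let $o$ be an additional sensor at the origin, with an independent uniform mark. We use the Mecke formula [16] for sums over sensors.

### B. Dependency graphs

Fix a closed subgroup $\Gamma$ of $O(d)$. A *motion* is a map $x\mapsto Ax+v$ with $A\in\Gamma$. It moves locations and leaves marks unchanged. A *$\Gamma$-rule* is a measurable assignment of a list $\mathcal N(p,\xi)\subset\xi\setminus\{p\}$ to each sensor $p$ of each configuration $\xi$, such that

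$$\mathcal N(gp,g\xi)=g\,\mathcal N(p,\xi)\quad\text{for every motion }g. \tag{1}$$

The rule is *isotropic* if (1) holds with $\Gamma=SO(d)$. The undirected dependency graph $\mathcal G$ joins two sensors of $\mathcal P$ when either one lists the other.

A nonempty set $S$ of sensors is *closed* if it contains the lists of all its members. Two cases are of particular interest.

- A *symmetric rule* lists all the neighbors of each sensor in $\mathcal G$. It has no finite closed set exactly when $\mathcal G$ has no finite component.
- A *parent rule* lists one sensor. It has no finite closed set exactly when following parents never returns to the starting point.

### C. Stabilization

A *radius of stabilization* is a random variable $R$ such that $\mathcal N(o,\xi)=\mathcal N(o,\mathcal P\cup\{o\})$ for every $\xi$ that agrees with $\mathcal P\cup\{o\}$ within distance $R$ of the origin.

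Our lower bounds hold for a weaker notion. Call $p$ *$r$-stable* in $\xi$ if there is a set $\mathcal N_r(p,\xi)\subset\xi\cap B(p,r)$ with

$$\mathcal N\big(p,\,(\xi\cap B(p,r))\cup(\mathcal P\setminus B(p,r))\big)=\mathcal N_r(p,\xi)\quad\text{a.s.}$$

This property and the set $\mathcal N_r$ are measurable, depend only on $\xi\cap B(p,r)$, and commute with motions. By the Mecke formula and independence on disjoint regions, almost surely

$$\mathcal N(p,\mathcal P)=\mathcal N_r(p,\mathcal P)\quad\text{for every $r$-stable }p\in\mathcal P. \tag{2}$$

Let $s(r)$ be the probability that $o$ is not $r$-stable in $\mathcal P\cup\{o\}$. Then $s(r)\le\mathbb P(R>r)$.

Let $\delta_d$ be the density of the densest lattice packing of balls in $\mathbb R^d$. Our benchmark is

$$s_*(r):=h\Big(\frac{\lambda\omega_dr^d}{\delta_d}\Big),\qquad h(t):=\frac{1-e^{-t}}t. \tag{3}$$

Thus $s_*(r)\sim\delta_d/(\lambda\omega_dr^d)$ as $r\to\infty$.

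*Remark 1:* In [1], [2], the rule is given on finite configurations. It extends to infinite ones by taking the eventual value of $\mathcal N(p,\xi\cap B(p,\ell))$ as $\ell\to\infty$, or the empty list if there is none. Suppose the rule is symmetric and $R<\infty$ a.s. A cycle or finite component of $\mathcal G$ is then present in the graph on $\mathcal P\cap B(0,\ell)$ for all large $\ell$. So a rule that builds spanning trees of finite networks yields a forest $\mathcal G$ with no finite component.

## III. Dependency Graph as a Periodic Graph

Throughout this section, we fix a $\Gamma$-rule and assume that for some $r>0$,

$$s(r)<s_*(r). \tag{4}$$

For $I\subset\{1,\dots,m\}$, let $E_{m,I}$ be the set of tuples $(p_0,\dots,p_m)$ that form a configuration in $B(p_0,r)$ in which $p_0$ is $r$-stable with $\mathcal N_r=\{p_i:i\in I\}$. This is a measurable subset of $\mathbb R^{(d+1)(m+1)}$, invariant under motions.

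Call $p\in\xi$ *regular* if no sensor is at distance exactly $r$ from it, and the sensors of $\xi\cap B(p,r)$, listed with $p$ first, form an element of some $E_{m,I}$ that is a Lebesgue density point of that set.

*Lemma 1 (Periodic Configuration):* Under (4), there are a lattice $\Lambda$ of minimum distance $2r$ and a nonempty $\Lambda$-periodic configuration $\xi$ in which every sensor is regular.

*Proof:* Take $\Lambda$ with minimum distance $2r$ and covolume $V=\omega_dr^d/\delta_d$. Let $\xi$ be the periodic lift of a marked Poisson process of density $\lambda$ on $\mathbb R^d/\Lambda$.

Open balls of radius $r$ inject into this torus. By the Mecke formula, the expected number of sensors on the torus that are not $r$-stable is therefore $\lambda Vs(r)$. By (4), this is less than $1-e^{-\lambda V}$, the probability that the torus is nonempty. So with positive probability, $\xi$ is nonempty and all its sensors are $r$-stable.

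Almost every element of $E_{m,I}$ is a density point, and distance exactly $r$ has probability zero. By the Mecke formula again, almost surely every $r$-stable sensor is regular. $\square$

We fix such a $\xi$ from now on, with the graph given by the lists $\mathcal N_r(p,\xi)$. Let $M$ be the largest size of $\xi\cap B(p,r)$ over $p\in\xi$. By periodicity, there is $a\in(0,r/2)$ such that no distance between distinct sensors lies in

$$[0,2a]\cup[r-2a,r+2a]. \tag{5}$$

### A. Copying finite patterns

Let $\zeta$ be a finite configuration. Call $q\in\zeta$ an *$\epsilon$-copy* of $p\in\xi$ if there are a motion $g$ and a mark-preserving bijection

$$\phi:\xi\cap B(p,r)\to\zeta\cap B(q,r+a)$$

with $\phi(p)=q$ and $|\phi(p')-gp'|\le\epsilon$ for all $p'$. The *prescribed list* of $q$ is $\phi(\mathcal N_r(p,\xi))$.

The tolerance in the next lemma does not depend on the size of the pattern.

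*Lemma 2 (Copying):* There is $\epsilon\in(0,a/2)$ with the following property. Let $\zeta$ be any finite configuration, and let each sensor of $T\subset\zeta$ be an $\epsilon$-copy of a sensor of $\xi$. Then almost surely there is an injection $\zeta\to\mathcal P$ under which every sensor of $T$ has exactly its prescribed list.

*Proof:* Replace each $q\in\zeta$ independently by a sensor $\tilde q$ whose location and mark are uniform within $\epsilon$ of those of $q$. Regular sensors have marks in $(0,1)$, so the new marks lie in $[0,1]$ for small $\epsilon$ whenever the old mark occurs in $\xi$. Any other sensor of $\zeta$ may be given an independent uniform mark. Call the result $\tilde\zeta$.

Let $q\in T$ copy $p$, and write $\xi\cap B(p,r)=\{p_0=p,\dots,p_m\}$. By (5), the perturbed images of the $p_i$ are within $r-2a+4\epsilon<r$ of $\tilde q$. All other sensors of $\tilde\zeta$ are at distance at least $r+a-2\epsilon>r$.

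Let $E_{m,I}$ contain $(p_0,\dots,p_m)$, and call $q$ *bad* if the tuple of perturbed images is not in $E_{m,I}$. After applying $g^{-1}$, this tuple is uniform on a set of volume proportional to $\epsilon^{(d+1)(m+1)}$, lying within $O(\epsilon)$ of a density point of $E_{m,I}$. Hence the probability that $q$ is bad tends to zero with $\epsilon$. The convergence is uniform, because $\xi$ has finitely many sensors modulo $\Lambda$. Fix $\epsilon$ so that this probability is at most $1/(e\,5^dM)$.

The bad events of $q,q'\in T$ involve a common sensor only if $|q-q'|<2(r+a)$. A maximal $(r+a)$-separated subset of $T\cap B(q,2(r+a))$ has at most $5^d$ members, and each has at most $M$ sensors in its ball of radius $r+a$. So each bad event shares variables with at most $5^dM-1$ others.

The Lovász local lemma [17] states that finitely many events, each of probability at most $1/(e(D+1))$ and each mutually independent of all but $D$ others, can all be avoided with positive probability. Thus, with positive probability, every sensor of $T$ is $r$-stable in $\tilde\zeta$ with its prescribed list.

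Let $W$ be a ball containing $B(q,r+a)$ for every $q\in\zeta$. The law of $\tilde\zeta$ is absolutely continuous with respect to that of $\mathcal P\cap W$. So $\mathcal P\cap W$ shows the pattern with positive probability. Almost surely this happens in one of infinitely many disjoint translates of $W$, and (2) completes the proof. $\square$

### B. Periods and grids

*Lemma 3 (Periodic Component):* There are a subgroup $\Lambda'\subset\Lambda$ and a connected closed set $S\subset\xi$ that is a finite union of $\Lambda'$-orbits.

*Proof:* Direct an edge from each sensor to each member of its list. The quotient by $\Lambda$ is a finite directed graph, say on $N$ vertices. It has a strongly connected component that no edge leaves. Choose $p\in\xi$ above this component, and let $C$ be the set of sensors reachable from $p$, including $p$.

Let $\Lambda'$ be generated by $\{t\in\Lambda:p+t\in C\}$, and put $S=C+\Lambda'$. This set is closed. It is connected because $C$ is connected and meets $C+t$ for each generator $t$.

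From any sensor of $C$, a directed path of at most $N$ steps reaches a translate $p+t$. This translate lies in $C$, so $t\in\Lambda'$. Hence $S$ lies within distance $Nr$ of $p+\Lambda'$ and has finitely many orbits. $\square$

We say that $\mathcal G$ *contains $k$-dimensional grids* if, for some constant $b$, almost surely for every $m$ there are disjoint nonempty connected sets $F_v$, $v\in\{1,\dots,m\}^k$, such that:

- an edge joins $F_v$ and $F_{v'}$ whenever $|v-v'|=1$;
- each $F_v$ has at most $b$ sensors, each with a list of size at most $b$.

*Lemma 4 (Grids):* If $\Lambda'$ has rank $k\ge1$, then $\mathcal G$ contains $k$-dimensional grids.

*Proof:* Let $F\subset S$ be a maximal connected set that meets each $\Lambda'$-orbit at most once. It meets every orbit. Otherwise some edge of $S$ would leave $F+\Lambda'$, and a translate of that edge would enlarge $F$.

The sets $F+t$, $t\in\Lambda'$, thus partition $S$. Since $S$ is connected, the vectors $t$ for which $F+t$ is adjacent to $F$ generate $\Lambda'$. Choose linearly independent $t_1,\dots,t_k$ among them, and set $F_v=F+\sum_iv_it_i$.

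Apply Lemma 2 with $T=\bigcup_vF_v$ and with $\zeta$ the restriction of $\xi$ to a large ball. By (5), each sensor of $T$ is an $\epsilon$-copy of itself. We may take $b=\max(|F|,M)$. $\square$

## IV. Lower Bound on the Radius of Stabilization

In this section, we show that a periodic component of low rank can be turned into a finite one.

Let $H$ be the linear span of $\Lambda'$. Call $\Lambda'$ *rollable* if, for every $\eta>0$, there are a $C^1$ embedding $f:H/\Lambda'\to\mathbb R^d$ and a continuous map $A:H/\Lambda'\to\Gamma$ with

$$|Df(x)v-A(x)v|\le\eta|v|\qquad(x,v\in H). \tag{6}$$

The trivial group is rollable.

*Proposition 1 (Rolling Up):* Assume (4). If the group $\Lambda'$ of Lemma 3 is rollable, then $\mathcal P$ almost surely has a finite closed set.

*Proof:* Take $\epsilon$ from Lemma 2, and take $f$ and $A$ for $\eta=\epsilon/(8r)$. Choose $w\ge r$ so that the slab

$$H_w=\{x+z:\ x\in H,\ z\in H^\perp,\ |z|\le w\}$$

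contains $B(p,r)$ for every $p\in S$. For a positive integer $n$, define the $n\Lambda'$-periodic map

$$\Psi(x+z)=nf(x/n)+A(x/n)z\quad\text{on }H_w.$$

A $C^1$ embedding of a compact manifold is bi-Lipschitz. So for some $c>0$ independent of $n$, and all $y=x+z$ and $y'=x'+z'$ in $H_w$,

$$|\Psi(y')-\Psi(y)|\ge c\operatorname{dist}(x'-x,n\Lambda')-2w. \tag{7}$$

Put $\ell=(2r+2w)/c+2w$. The difference $\Psi(y')-\Psi(y)-A(x/n)(y'-y)$ equals

$$\int_0^1\Big[Df\Big(\frac{x+\theta(x'-x)}n\Big)-A\Big(\frac xn\Big)\Big](x'-x)\,d\theta+\Big[A\Big(\frac{x'}n\Big)-A\Big(\frac xn\Big)\Big]z'.$$

By (6) and the uniform continuity of $A$, we can fix $n$ so large that whenever $|y'-y|\le\ell$,

$$|\Psi(y')-\Psi(y)-A(x/n)(y'-y)|\le\eta|y'-y|+\epsilon/2. \tag{8}$$

The right side is at most $\epsilon$ if also $|y'-y|\le4r$.

We next check that $\Psi$ creates no new close pairs. Suppose $|\Psi(y')-\Psi(y)|<r+a$. By (7), we may translate $y'$ by an element of $n\Lambda'$ so that $|y'-y|\le\ell$. Then (8) gives $(1-\eta)|y'-y|\le r+a+\epsilon/2$, so $|y'-y|\le4r$. Using (8) once more,

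$$|y'-y|\le|\Psi(y')-\Psi(y)|+\epsilon. \tag{9}$$

By (5) and (9), $\Psi$ is injective on the finite set $(\xi\cap H_w)/n\Lambda'$. Carrying the marks along gives a finite configuration $\zeta=\Psi(\xi\cap H_w)$.

Let $p\in S$ be located at $y=x+z$. Distinct sensors of $B(p,r)$ are not congruent modulo $\Lambda$, so $\Psi$ is injective on them. By (8), it maps them into $B(\Psi(p),r+a)$ and stays within $\epsilon$ of the motion

$$y'\mapsto\Psi(y)+A(x/n)(y'-y).$$

Conversely, by (9), each sensor of $\zeta\cap B(\Psi(p),r+a)$ is the image of a sensor within $r+2a$ of $p$. By (5), that sensor lies in $B(p,r)$.

Thus $\Psi(p)$ is an $\epsilon$-copy of $p$. Its prescribed list lies in $\Psi(S)$, because $S$ is closed. Lemma 2 with $T=\Psi(S)$ now gives a finite closed set in $\mathcal P$. $\square$

### A. Acyclic dependency graphs

*Theorem 1 (Tail Bound for Forests):* Let $d\ge2$, and let $\Gamma$ have no finite orbit on the unit sphere, as is the case for $SO(d)$. Suppose that a $\Gamma$-rule almost surely gives an acyclic graph and no finite closed set. Then

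$$\mathbb P(R>r)\ \ge\ s(r)\ \ge\ h\Big(\frac{\lambda\omega_dr^d}{\delta_d}\Big)\quad\text{for every }r>0. \tag{10}$$

In particular, $\mathbb ER^d=\infty$.

*Proof:* Suppose that (4) holds for some $r$. If $\Lambda'$ has rank at least two, Lemma 4 gives a cycle. By Proposition 1, it remains to show that a group $\Lambda'=\mathbb Zt$ of rank one is rollable. Put $u=t/|t|$ and identify $H/\Lambda'$ with $\mathbb R/|t|\mathbb Z$.

The identity component $\Gamma_0$ has finite index in $\Gamma$, so it fixes no nonzero vector. If $d=2$, this forces $\Gamma_0=SO(2)$. We then let $f$ run around a circle of circumference $|t|$ at unit speed, and let $A$ rotate $u$ to the tangent vector.

Let $d\ge3$. The Haar average of $Au$ over $\Gamma_0$ is fixed by $\Gamma_0$, and is therefore zero. Hence there are $A_1,\dots,A_j\in\Gamma_0$ for which the average of the $A_iu$ has norm less than $\eta/4$.

Since $\Gamma_0$ is path connected, there is a continuous loop $A(\cdot)$ that rests for equal times at the $A_i$ and moves quickly between them. We can thus arrange that the mean $\bar u$ of $A(\cdot)u$ has norm less than $\eta/2$. The curve

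$$f_0(x)=\int_0^x\big(A(\theta)u-\bar u\big)\,d\theta$$

is closed and $C^1$. By Whitney's theorem [18], embeddings are $C^1$-dense among closed curves in $\mathbb R^d$ for $d\ge3$. An embedding close enough to $f_0$ satisfies (6).

This proves (10). Integrating it against $r^{d-1}dr$ gives $\mathbb ER^d=\infty$. $\square$

### B. General dependency graphs

We now allow cycles. The Nash–Kuiper theorem [13], [14] states that if a closed Riemannian $k$-manifold has a smooth, strictly length-decreasing embedding in $\mathbb R^{k+1}$, then it has a $C^1$ isometric embedding in $\mathbb R^{k+1}$.

*Theorem 2 (Finite Closed Sets or Full-Dimensional Grids):* Let $d\ge2$, and let an isotropic rule satisfy $s(r)<s_*(r)$ for some $r$. Then $\mathcal P$ almost surely has a finite closed set, or $\mathcal G$ contains $d$-dimensional grids.

*Proof:* Let $k$ be the rank of $\Lambda'$. If $k=d$, apply Lemma 4. By Proposition 1, it suffices to show that $\Lambda'$ is rollable when $1\le k<d$.

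The $k$-torus embeds smoothly in $\mathbb R^{k+1}$ as an iterated hypersurface of revolution. Shrinking makes this embedding strictly length-decreasing for the flat metric of $H/\Lambda'$. So there is a $C^1$ isometric embedding $f:H/\Lambda'\to\mathbb R^{k+1}\subset\mathbb R^d$.

Take an orthonormal basis $u_1,\dots,u_d$ whose first $k$ vectors span $H$. Let $A(x)u_i=Df(x)u_i$ for $i\le k$. Let $A(x)$ send $u_{k+2},\dots,u_d$ to a fixed orthonormal basis of $(\mathbb R^{k+1})^\perp$. There is a unique choice of $A(x)u_{k+1}$ that puts $A(x)$ in $SO(d)$, and it is continuous in $x$. Then (6) holds for every $\eta$. $\square$

The factorization of a likelihood into marginals extends from forests to chordal graphs, and junction-tree inference is efficient on graphs of bounded treewidth [19]. Neither extension avoids the bound.

*Corollary 1 (Decomposable and Minor-Free Models):* Suppose that an isotropic rule almost surely has no finite closed set. Then (10) holds if $\mathcal G$ almost surely has one of the following properties:

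1. its finite subgraphs have bounded treewidth;
2. it is chordal;
3. $d\ge3$ and some finite graph is not a minor of it;
4. each component is isomorphic to $\mathbb Z^k$, for a fixed $k<d$.

*Proof:* If (10) fails, then $\mathcal G$ contains $d$-dimensional grids. Let $G_m$ be the subgraph induced by $\bigcup_vF_v$.

It has the $m\times m$ grid as a minor, so its treewidth is at least $m$ for $m\ge2$ [20]. This excludes 1). Its cliques have at most $2b+1$ vertices, whereas the treewidth of a finite chordal graph is one less than its clique number [20]. This excludes 2).

For $d\ge3$, take two adjacent $m\times m$ layers of the grid, and join row $i$ of the first to column $i$ of the second. These $m$ sets form a $K_m$ minor, which excludes 3). Finally, $G_m$ has at least $m^d$ vertices and diameter $O(m)$, which excludes 4). $\square$

## V. Optimal Trees and Gaussian Measurements

In this section, we show that Theorem 1 is sharp. The constructions are the on-line nearest-neighbor graph [21], [10], a hierarchical Poisson–Voronoi tree in the manner of [22], and a superposition of directed spanning forests [6]. When a nearest sensor is required, all tied candidates are taken, and none is taken if there is no candidate. Both events have probability zero.

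*Theorem 3 (Sharpness):* Let $d\ge2$. The following rules exist on the marked Poisson process.

(a) An isotropic acyclic parent rule with no finite closed set and $\mathbb P(R>r)=h(\lambda\omega_dr^d)$.

(b) An isotropic symmetric rule for which $\mathcal G$ is a spanning tree and $\mathbb P(R>r)\le C_d/(\lambda r^d)$.

(c) If $\Gamma$ has a finite orbit on the unit sphere, a symmetric $\Gamma$-rule for which $\mathcal G$ is a forest with no finite component and $\mathbb P(R>r)\le Ce^{-cr^d}$.

*Proof:* In each construction, every sensor has one parent, and some quantity strictly increases from child to parent. So there are no cycles and no finite closed sets. We also use the fact that if $0<|z|<|y|$ and the angle between $y$ and $z$ is at most $60^\circ$, then $|y-z|<|y|$.

(a) The parent is the nearest sensor with a smaller mark, and $R$ is its distance. Then

$$\mathbb P(R>r)=\int_0^1e^{-\theta\lambda\omega_dr^d}\,d\theta=h(\lambda\omega_dr^d).$$

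(b) Give a sensor level $j\ge0$ if its mark lies in $(2^{-(j+1)d},2^{-jd}]$. Its parent is the nearest sensor of level $j+1$, and it lists its parent and its children.

Cover $\mathbb R^d$ by finitely many cones at the origin, of angular diameter at most $60^\circ$. Let $o$ have level $j$. Suppose that $B(o,r)$ contains a sensor of level $j+1$, and another sensor of level $j$ in each cone. Then no sensor outside this ball can be the parent or a child of $o$, and the list of $o$ is determined within distance $2r$. Therefore

$$\mathbb P(R>2r)\le C\sum_{j\ge0}2^{-jd}\exp(-c\lambda r^d2^{-jd})\le\frac{C'}{\lambda r^d}.$$

For connectivity, follow the ancestors of two sensors from a common level. Let $2^jD_j$ be their distance at level $j$. The levels are independent Poisson processes, so

$$\mathbb E[D_{j+1}\mid\text{levels up to }j]\le D_j/2+C.$$

By Fatou's lemma, $\liminf D_j<\infty$ almost surely.

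Suppose that $D_j\le K$. The two ancestors have the same parent if exactly one sensor of level $j+1$ lies within $4K2^j$ of the first, and it lies within $K2^j$. This event has a positive conditional probability that does not depend on $j$. By the conditional Borel–Cantelli lemma, the two lines merge almost surely.

(c) Let $O$ be a finite orbit. At each sensor, order $O$ by inner product with the vector to the nearest other sensor, and use the mark to select a uniform rank. Call the selected vector the *color* of the sensor. A sensor for which the ordering is ambiguous has no color.

Colors commute with motions, and they are i.i.d. uniform given the locations. The parent of a sensor of color $u$ is the nearest sensor of that color with a larger height $\langle\cdot,u\rangle$. Each sensor lists its parent and its children.

Let $o$ have color $u$, and cover $\mathbb R^d$ by finitely many cones of angular diameter at most $10^\circ$. Outside an event of probability $Ce^{-cr^d}$, each cone contains another sensor of color $u$ in $B(o,r)$. The parent of $o$ is then within distance $r$. Consider a possible child at $y$, with $|y|>3r$ and $\langle y,u\rangle<0$.

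- If $\langle y,u\rangle\le-|y|/3$, take the sensor in the cone containing $y$.
- Otherwise $y$ is within $20^\circ$ of $u^\perp$. Take the sensor in a cone that lies above $u^\perp$ and within $45^\circ$ of $y$.

In both cases, this sensor is higher than $y$ and closer to $y$ than $o$ is. So all children of $o$ lie within $3r$. They are determined by the locations and colors within $6r$, and these are determined by the configuration within $12r$. $\square$

*Remark 2:* Let $R_*$ be the radius in (a). Bound (10) says that $R$ stochastically dominates $\delta_d^{1/d}R_*$. Since $\delta_d\ge2^{-d}$ and $\delta_2=\pi/\sqrt{12}$ [23], the on-line nearest-neighbor rule has the smallest radius among the rules of Theorem 1, up to a factor of two in every dimension and up to five percent in the plane.

We finally return to detection. Let a symmetric rule with $R<\infty$ a.s. give a forest $\mathcal G$, known to the detector, and observe the sensors in a cube of volume $n/\lambda$. Under $\mathcal H_0$, the measurements form a centered Gaussian MRF on the induced forest, with unit variances and correlation $\rho\in(0,1)$ on each edge. Under $\mathcal H_1$, they are i.i.d. standard normal. Put

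$$I_\rho=-\tfrac12\log(1-\rho^2),\qquad\kappa=\mathbb E\big[1/|C(o)|\big],$$

where $C(o)$ is the component of $o$ and $1/\infty=0$.

*Corollary 2 (Gaussian Error Exponent):* The Neyman–Pearson type-II error exponent is $\mathcal D=(1-\kappa)I_\rho$. The rules in Theorem 3(b) and (c) attain the maximum $I_\rho$. Every isotropic rule of this kind with $\mathbb ER^d<\infty$ has $\mathcal D<I_\rho$.

*Proof:* Let the induced forest have $N_n$ sensors, $K_n$ components and covariance matrix $\Sigma$. The number $K_n$ is the sum, over sensors, of the reciprocal size of their component in the cube.

For fixed $j$, all but $o(n)$ sensors have their graph ball of radius $j$ inside the cube. For these sensors, the reciprocal differs by at most $1/j$ from its value in $\mathcal G$. The ergodic theorem thus gives $N_n/n\to1$ and $K_n/n\to\kappa$ in probability.

Since $\det\Sigma=(1-\rho^2)^{N_n-K_n}$, the log-likelihood ratio is

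$$(N_n-K_n)I_\rho+\tfrac12\big(Y^TY-Y^T\Sigma^{-1}Y\big).$$

Under $\mathcal H_0$ and given $\mathcal P$, both quadratic forms have mean $N_n$. Their variances are $2\sum_{p,p'}\rho^{2\operatorname{dist}(p,p')}$ and $2N_n$, where the distance is taken in the induced forest. Both are $o(n^2)$ in probability, because $\mathcal G$ is stationary and locally finite.

The normalized log-likelihood ratio therefore converges in probability to $(1-\kappa)I_\rho$, and this limit is the exponent [24]. Finally, $\kappa>0$ exactly when finite components occur, so Theorems 1 and 3 give the remaining claims. $\square$

## VI. Conclusion

We have determined the best tail exponent for the radius of stabilization of an isotropic spanning tree on a marked Poisson process. An isotropic dependency graph with $\mathbb ER^d<\infty$ either has finite components or contains grids of full dimension. A connected, rapidly stabilizing MRF with a tree or decomposable structure must therefore come from a rule that breaks rotation symmetry.

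Our argument gives a positive density of finite components in an isotropic forest with $\mathbb ER^d<\infty$. It does not show that all components are finite, and we leave this open. The best constant in (10) also remains open.
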